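# The multiflow locking theorem for countable graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locking theorem of Karzanov and Lomonosov, extended to partial cuts by Hirai, determines the families of terminal cuts for which every finite network carries one multiflow that is a maximum flow across all members. In an infinite graph, maximality is expressed by the condition of Erdős: some cut consists of exactly one edge from each path of the flow.

We prove that the same families are lockable in this sense in countable graphs with finitely many terminals. The multiflow is integral and all its paths are finite. We assume that no set of inner nodes has a finite odd cut, and that every terminal omitted by some partial cut has finite even degree. As a consequence we obtain an Erdős–Menger form of the two-commodity max-flow min-cut theorem for countable inner Eulerian graphs. With infinitely many terminals the locking theorem fails, even for locally finite trees.

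## 1 Introduction

Throughout, a *network* $(G,T)$ consists of a countable undirected graph $G=(VG,EG)$ and a finite set $T\subseteq VG$ of *terminals*. The other nodes are *inner*. Loops and parallel edges are allowed, every edge has capacity one, and degrees may be infinite. Paths and trails are finite. An *integral multiflow* is a set of edge-disjoint paths, each joining two distinct terminals. For $X\subseteq VG$, let $\delta(X)$ be the set of edges with exactly one end in $X$.

A *partial cut* $(A,B)$ on $T$ is an unordered pair of disjoint nonempty sets of terminals. An *$(A,B)$-cut* is a node set $X$ containing $A$ and disjoint from $B$. A multiflow *locks* $(A,B)$ if there is an $(A,B)$-cut $X$ such that $\delta(X)$ consists of exactly one edge from each of its paths having one end in $A$ and the other in $B$. In a finite network this says that these paths form a maximum $(A,B)$-flow. A multiflow locks a family $\mathcal A$ if it locks every member.

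We use the terminology of Hirai [6]. Two partial cuts are *laminar* if they can be written as $(A,B)$ and $(C,D)$ with $A\subseteq C$ and $B\supseteq D$. Otherwise they *cross*. They cross *irregularly* if, in addition, $A\cup B\ne C\cup D$. A terminal is *proper* if it lies in $A\cup B$ for every $(A,B)\in\mathcal A$, and *improper* otherwise. The relevant condition on $\mathcal A$ is:

**(L)** No three members cross pairwise, and no two members cross irregularly.

Call a network *inner Eulerian* if no set $X$ of inner nodes has $|\delta(X)|$ finite and odd. Call it *properly inner Eulerian* if, moreover, every improper terminal has finite even degree. For finite graphs these are the usual degree conditions. The following theorem is due to Karzanov and Lomonosov [12] for bipartitions of $T$, and to Hirai [6] in general.

**Theorem 1.1** ([6, 12]). *A family $\mathcal A$ of partial cuts satisfies* (L) *if and only if every finite network with nonnegative real capacities has a fractional multiflow that is a maximum $(A,B)$-flow for all $(A,B)\in\mathcal A$. Under* (L), *every finite properly inner Eulerian network has an integral multiflow locking $\mathcal A$.*

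In an infinite graph, locking even one partial cut is the edge version of the Erdős–Menger problem. It was solved by Aharoni [1] for countable graphs and by Aharoni and Berger [2] in general; see [3] for countable networks with real capacities. Joó [10, 11] proved that all the cuts $(\{t\},T\setminus\{t\})$ can be locked together in an inner Eulerian graph, with no restriction on the cardinality of $G$ or $T$. This extends the theorem of Lovász [14] and Cherkassky [4]. A version with ends as terminals is given in [9]. The cuts in these results are pairwise laminar, and to our knowledge no such result was known for two crossing cuts.

Our main result covers all families of Theorem 1.1.

**Theorem 1.2.** *Let $\mathcal A$ be a family of partial cuts on a finite set $T$. Every countable properly inner Eulerian network $(G,T)$ has an integral multiflow locking $\mathcal A$ if and only if $\mathcal A$ satisfies* (L).

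One crossing pair already gives an infinite version of the two-commodity theorem of Hu [7] and of Rothschild and Whinston [16].

**Corollary 1.3.** *In a countable inner Eulerian network with four terminals $s,t,s',t'$, there is a set of edge-disjoint paths, each joining $s$ to $t$ or $s'$ to $t'$, with the following property. One edge can be chosen from each path so that the chosen edges separate $s$ from $t$ and $s'$ from $t'$.*

Doubling every edge gives half-integral versions of both statements without parity assumptions. Improper terminals must still have finite degree.

Crossing causes a difficulty with no finite counterpart. In a finite network, any choice of minimum cuts certifies a locking multiflow. Now take a ray $s,v_1,v_2,\dots$, join every $v_j$ to $s'$ and to $t'$, and leave $t$ isolated. This network is inner Eulerian. The paths $sv_1t'$ and $s'v_jv_{j+1}t'$ $(j\ge1)$ lock $(\{s,s'\},\{t,t'\})$ with the cut $\{s,s'\}$. Symmetrically, $(\{s,t'\},\{t,s'\})$ can be locked with the cut $\{s,t'\}$. But no multiflow is certified by both cuts, since its path through $sv_1$ would have to end at $t$. Thus one cannot take arbitrary cuts from the Aharoni–Berger theorem and then look for the paths.

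We construct cuts and paths together, one member of $\mathcal A$ at a time. The main step is a two-terminal theorem in which only certain trails may be used (Theorem 2.1). Its proof adapts the waves, hindrances and tree-growing argument of [1, 2]. The additional ingredient is a finiteness condition on waves, (W3) below, which allows a wave to be realized by permitted switches. Switching paths is a basic tool of [12, 13], and waves were combined with splitting-off in [10].

## 2 Proof

**Only-if part.** Suppose that locking is always possible. Then it is possible in finite networks with even integer capacities. By scaling and continuity, it is possible fractionally for all nonnegative real capacities. Theorem 1.1 gives (L).

**If part.** Every edge has two *halves*, one at each end. A *fork* is a pair of distinct halves at the same node. Fix a node set $T_0$, and partition the halves at the nodes outside $T_0$ into forks. Following the forks divides the edges into *strands*. We call the partition a *pairing* if all strands are finite. Each strand is then a trail meeting $T_0$ exactly at its two ends, or a closed trail avoiding $T_0$. The latter is called a *circuit*.

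A *switch* of two forks at the same node replaces them by one of the other two partitions of their four halves into forks. *Splitting off* a fork joins its two edges into one edge, which represents the trail they form. A circuit that disappears in this way is put aside.

Consider now a countable graph $H$ with two terminals $a,b$, and take $T_0=\{a,b\}$. Suppose that some of the possible strands are declared *good*. A pairing is *good* if all its strands are good. An *$aa$-trail* is a trail with both ends at $a$. We assume:

**(S)** Let $P$ be a good $aa$-trail, and let $P'$ be good and either equal to or edge-disjoint from $P$. Let $p,p'$ be distinct forks of $P,P'$ at the same node. Then some switch of $p,p'$ turns $P\cup P'$ into good strands.

**Theorem 2.1.** *Suppose that* (S) *holds and that the countable graph $H$ has a good pairing. Then there are a good pairing and a set $S$ of inner nodes such that every strand contains at most one edge of $\delta(S\cup\{a\})$.*

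We first derive Theorem 1.2 from this statement.

**Reduction to Theorem 2.1.** Assume (L), and let $T_0$ be the set of proper terminals of $G$. For $(C,D)\in\mathcal A$, cut the strands of a pairing at all their visits to $C\cup D$. The resulting pieces, including circuits that avoid $C\cup D$, are the *$(C,D)$-segments*. The pairing *respects* a $(C,D)$-cut $X$ if every such segment has at most one edge in $\delta(X)$. In that case a segment meeting $\delta(X)$ joins $C$ to $D$. In particular:

$(*1)$ A strand that leaves $X$ reaches $D$ before it can return to $X$.

We claim:

$(*2)$ For every $\mathcal B\subseteq\mathcal A$ there are $(C,D)$-cuts $X_{C,D}$, for $(C,D)\in\mathcal B$, and a pairing that respects all of them.

This suffices. Take $\mathcal B=\mathcal A$ and a strand $P$. Together with $T$, it forms a finite properly inner Eulerian network. Its segments show that each $X_{C,D}$ induces a minimum $(C,D)$-cut there. By Theorem 1.1, $P$ carries an integral multiflow with exactly $|\delta(X_{C,D})\cap P|$ paths between $C$ and $D$, for every $(C,D)$. Each of these paths contains exactly one edge of that cut. The union of these multiflows over all strands locks $\mathcal A$.

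We prove $(*2)$ by induction on $|\mathcal B|$. For $\mathcal B=\emptyset$ we need only a pairing, which is the countable case of Nash-Williams' theorem [15]. Indeed, after $T_0$ is shrunk to one node, the graph has no finite odd cut. So every edge lies on a cycle, and deleting a cycle preserves the hypothesis. Treating the edges in turn partitions them into cycles, and this defines a pairing.

For $\mathcal B\ne\emptyset$, choose a member $(A,B)$, and the order of its sides, with $|A|-|B|$ minimum. Take cuts and a pairing for the other members, and call this pairing *old*. The other members form two classes.

- The class $\mathcal L$ consists of those laminar with $(A,B)$. By minimality they can be written as $(C,D)$ with $A\subseteq C$ and $D\subseteq B$. We take $X_{C,D}$ to be the side containing $C$.
- The class $\mathcal R$ consists of those crossing $(A,B)$. By (L), they are pairwise laminar bipartitions of $A\cup B$.

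Let $N$ be the set of nodes outside $A\cup B$ that lie in $X_{C,D}$ for all $(C,D)\in\mathcal L$. Split off all forks at nodes outside $N\cup A\cup B$, and shrink $A$ to $a$ and $B$ to $b$. This gives a graph $H$ on $N\cup\{a,b\}$ with a pairing.

By $(*1)$, an edge of $H$ with no end at $b$ is a single edge of $G$. Consequently, for $S\subseteq N$, an edge of $H$ contains exactly one edge of $\delta_G(A\cup S)$ if it belongs to $\delta_H(S\cup\{a\})$, and none otherwise.

Declare a possible strand of $H$ good if both of the following hold:

1. It contains at most one edge of $\delta(X_{C,D})$ for each $(C,D)\in\mathcal R$.
2. If both its ends are at $b$, then it is a strand of the old pairing of $H$.

The old pairing is good. We verify (S) by a counterpart of the degree-four argument in [5, 6]. A switch involving an $aa$-trail creates no trail with both ends at $b$, so only condition 1 matters. If $P'=P$ or $P'$ is a circuit, then $P\cup P'$ has at most one edge in each cut of $\mathcal R$, and either switch works.

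Otherwise the forks divide $P$ into branches $R_1,R_2$ and $P'$ into branches $R_3,R_4$. Let $t_i\in A\cup B$ be the end of $R_i$ in $G$. Suppose that both switches fail. By symmetry, $R_1,R_3$ both meet one cut of $\mathcal R$, and $R_1,R_4$ both meet another. Since $P,P'$ are good, the remaining two branches avoid the respective cut. Thus the first cut separates $\{t_1,t_3\}$ from $\{t_2,t_4\}$, and the second separates $\{t_1,t_4\}$ from $\{t_2,t_3\}$. So two members of $\mathcal R$ cross, a contradiction.

Apply Theorem 2.1 and put $X_{A,B}=A\cup S$. In $G$, use the new forks at $N$ and the old forks elsewhere. The $(A,B)$-segments are finite. Only finitely many forks lie at $A\cup B$, because improper terminals have finite degree. Hence all strands are finite. The new pairing respects $X_{A,B}$ and, by condition 1, the cuts of $\mathcal R$.

Let $(C,D)\in\mathcal L$ and $X=X_{C,D}$. No fork outside $X$ has changed, so $(*1)$ still holds. Suppose that a new $(C,D)$-segment contains two edges of $\delta(X)$. Let $R$ be its subtrail from one such edge to the next. By $(*1)$, the interior of $R$ lies in $X$, and the strand continues outside $X$ from both ends of $R$ to $D\subseteq B$. This longer trail avoids $C\supseteq A$, so it is a concatenation of $(A,B)$-segments with both ends in $B$. These are old by condition 2. Then $R$ lies in an old $(C,D)$-segment, a contradiction. This proves $(*2)$.

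**Waves.** We turn to Theorem 2.1. Fix a pairing of $H$. An *arc* is an edge with a direction, and its halves are its *tail* and *head*.

Let $F$ be a set of arcs and $U$ a set of forks. An *$F$-supply* of $U$ consists of an orientation of $H$ containing $F$ and a partition of $U$ into finite *cells*, each lying at one node, such that:

**(W1)** Every arc outside $F$ with its head in $U$ has its tail in $U$ or at $a$.

**(W2)** Every cell has nonnegative *excess*, defined as $(\#\text{heads}-\#\text{tails})/2$.

**(W3)** In the digraph that the arcs form on the cells, every cell has finitely many ancestors.

Here $c'$ is an *ancestor* of $c$, and $c$ a *descendant* of $c'$, if a directed walk of positive length leads from $c'$ to $c$. Cells have finite degree. So by König's lemma, (W3) says that there is no infinite backward path of cells.

A set $S$ of inner nodes is an *$F$-wave* if the set of all forks at $S$ has an $F$-supply. It is an *$F$-hindrance* if the supply can be chosen with a cell of positive excess. We omit $F$ when it is empty.

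Condition (W3) survives deleting or subdividing cells. It also survives adding or merging finitely many cells, and adding or reversing finitely many arcs. In particular, **changing finitely many forks of the pairing does not change the $F$-waves or the $F$-hindrances**: at each affected node, merge the cells involved.

**Lemma 2.2.** *Suppose that an orientation containing $F$ and a partition of the forks at $S$ into cells satisfy* (W1) *and* (W3). *Suppose that the excesses arise from nonnegative integers $x(c)$ by lowering at most one of them by one.*

*If $\sum x(c)\ge1$, then $S$ is an $F$-wave or there is an $F$-hindrance. If $\sum x(c)\ge2$, then there is an $F$-hindrance.*

*Proof.* This is clear unless some cell, at a node $v$, has excess $-1$. In that case choose a cell of positive excess, at a node $u$. Let $S'$ consist of the nodes of $S$ from which $u$ can be reached by a directed path in $S$ avoiding $F$. If $v\notin S'$, then $S'$ is an $F$-hindrance.

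Otherwise reverse such a path from $v$ to $u$, possibly of length zero. At each of its nodes merge the cells involved, including the two named cells. This moves one unit of excess from $u$ to $v$, and gives an $F$-supply on $S$ of total excess $\sum x(c)-1$. ∎

**Lemma 2.3.** *Let $F'$ arise from $F$ by adding an arc $g$ on a new edge, with its head at an inner node $v$.*

(a) *If there is an $F$-hindrance, then there is an $F'$-hindrance.*

(b) *If there is an $F'$-hindrance, then there is an $F$-hindrance or an $F$-wave containing $v$.*

*Furthermore:*

(c) *If the graph obtained by splitting off one fork has a hindrance, then $H$ has a nonempty wave.*

*Proof.* In each case let $S$ be the given hindrance, with a supply having a cell of positive excess.

(a) If the orientation does not contain $g$, reverse its edge. If the other end of $g$ is outside $S$, no excess is lost. If it is in $S$, then $v\in S$ by (W1). One unit is then gained at $v$ and one is lost at the other end, so the second assertion of Lemma 2.2 applies with $F'$.

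(b) The supply is an $F$-supply unless $v\in S$ and the tail of $g$ is outside $S\cup\{a\}$. In that case reverse $g$ and apply the first assertion of Lemma 2.2.

(c) Restore the fork, at a node $w$. If it consists of both halves of a loop, $S$ is still a hindrance. Assume otherwise. If $w\notin S$, direct both its edges toward $w$. At most one head in $S$ becomes a tail.

If $w\in S$, make the fork a new cell. Direct each of its two edges so that the other half keeps its role if that half is in $S$, and away from $w$ otherwise. Only the new cell can have negative excess, and its excess is at least $-1$. In both cases apply Lemma 2.2. ∎

Waves can be *stacked*. Let $S_0,S_1,\dots$ be $F$-waves with given supplies. The *index* of a node in their union is the least $n$ for which it lies in $S_n$. At a node of index $n$, use the cells of the $n$th supply. Direct each edge meeting the union as in the first supply whose wave it meets. By (W1), an edge outside $F$ between nodes of different indices points to the larger index. Hence no excess decreases, and:

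$(*3)$ An arc outside $F$ with its head at a node of index $n$ comes from $a$ or from a node of index at most $n$. Edges between nodes of index $n$ are directed as in the $n$th supply.

For $F=\emptyset$, an infinite backward path would eventually have constant index, which is impossible. Thus a countable union of waves is a wave, and there is a largest wave. We call $H$, with its pairing, *loose* if the largest wave is empty.

**Absorbing a wave.** In this part $F=\emptyset$. A fork is a *sink* if it has two heads, a *source* if it has two tails, and *neutral* otherwise. A *couple* is a cell consisting of one sink and one source. A supply is *normal* if every cell is a couple, a single sink or a single neutral fork, and no couple lies on a directed cycle of cells.

Every supply can be made normal. First subdivide each cell, matching its sources to distinct sinks. Then, while a directed cycle contains a couple, reverse the cycle. Each couple on it becomes two neutral forks, which we separate. Strong components are finite by (W3), so each needs only finitely many reversals, and these preserve (W3). Neutral forks stay neutral, and no arc at $a$ is reversed.

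**Lemma 2.4.** *Consider a good pairing and a normal supply. Let $K$ be a finite set of cells closed under taking ancestors. Then all couples in $K$ can be switched so that the pairing remains good. Each becomes two neutral forks, and with these as separate cells the supply remains normal.*

*Proof.* Choose a couple in $K$ with no couple among its ancestors. From its sink, follow the strand backward along either arc. By (W1), each step arrives at $a$ or at a tail in an ancestor cell, which must be a neutral fork. The strand is finite, and we cannot return to the sink, since it has no tail. Thus the sink lies on an $aa$-trail.

By (S), some switch of the sink and the source keeps the pairing good. Either switch produces two neutral forks. Separate them and repeat. ∎

For a wave $S$, a *track* is a maximal piece of a strand that has at least one fork and has all its forks at $S$.

**Lemma 2.5.** *Let $S$ be a wave of a good pairing. The forks at $S$ can be changed to give a good pairing in which every track is a circuit or has an end at $a$. If the original pairing has no hindrance, then no resulting track has both ends at $a$.*

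*Proof.* Take a normal supply. Besides Lemma 2.4 we use one operation. Suppose that an infinite directed path of cells starts at a couple. Reverse it. The first couple becomes a sink and a neutral fork, and every later couple becomes two neutral forks. Separate all these forks. Conditions (W1) and (W2) are preserved.

To check (W3), let $c$ be a cell before the reversal. Since strands are finite, the path contains infinitely many couples. Choose one, $c'$, that is neither $c$ nor an ancestor of $c$. Let $M$ consist of the forks of $c$, of $c'$ and of their ancestors, except for the source of $c'$. This set is finite. No arc enters it from another fork, since $c'$ is an ancestor of neither $c$ nor itself. For the same reason, the arcs of the path after $c'$ have no half in $M$. Those before $c'$ have both halves in $M$. Hence no arc enters $M$ from another fork after the reversal either, and (W3) follows. We complete the operation by normalizing again, which creates no couples.

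Call a track *finished* if none of its forks belongs to a couple. Our operations never alter a finished track. We show that the track through any half $h$ at $S$ can be finished by finitely many operations.

As long as some couple with a fork on this track starts an infinite directed path, reverse that path. The track is unchanged and loses a couple each time, so this process stops. Now every cell meeting the track has finitely many descendants. Otherwise König's lemma gives an infinite directed path from it, and the first couple of this path has a fork on the track.

Let $K$ consist of the cells meeting the track, their descendants, and all ancestors of these cells. Apply Lemma 2.4. The new track through $h$ lies in $K$. Indeed, while following it along the arcs we stay among the descendants. Once we move against the arcs we stay among the ancestors, and we keep moving against the arcs because $K$ has no source left. So the track is finished.

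Treat all halves at $S$ in turn, and pass to the limit. A finished track has no source. Unless it is a circuit, one of its end edges is therefore directed into it, and that edge comes from $a$ by (W1).

It follows that a strand in the limit consists of at most two finished tracks and a piece of an original strand. It is thus a strand at some finite stage, and so it is finite and good.

Finally, a finished track with both ends at $a$ contains a single sink or an arc into $a$. In the latter case reverse this arc. Either way there is a cell of positive excess at a stage when only finitely many forks have changed. So the original pairing has a hindrance. ∎

To *absorb* $S$, apply Lemma 2.5, put aside the tracks that are circuits or $aa$-trails, and split off every other track into one edge at $a$. The resulting graph $H/S$ is the graph obtained by shrinking $S\cup\{a\}$ to $a$ and deleting the new loops. Its forks are the original forks outside $S$.

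After splitting-off or deleting strands, we call a trail good if the trail it represents is good. Condition (S) is then inherited. If $S$ is the largest wave, then $H/S$ is loose. Indeed, a supply for a wave $S'$ of $H/S$ combines with one for $S$ to give a supply for $S\cup S'$, with all edges between them directed from $S$ to $S'$.

**Linking one edge.** The next lemma is the core of the proof.

**Lemma 2.6.** *Let $H$ be loose with respect to a good pairing $\pi$, and let $e$ join $a$ to an inner node. By changing finitely many forks one can obtain a good pairing whose strand $Q$ through $e$ ends at $b$, and such that deleting the edges of $Q$ leaves no hindrance.*

*Proof.* We grow a set $F$ of arcs and record some $F$-waves. Let $W$ denote the union of the recorded waves. Initially $W=\emptyset$, and $F$ consists of $e$ directed into $a$. For this $F$ every $F$-wave is a wave, so there is no $F$-hindrance.

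A fork of $\pi$ is *wet* if it lies at a node of $W$ or contains a half of an arc of $F$. Otherwise it is *dry*. An inner node is *reached* if it is an end of an arc of $F$.

The search consists of *runs*. A run starts from a half $h$ at an inner node and proceeds as follows.

1. If $h$ belongs to an arc of $F$, stop.
2. Let $v$ be the node of $h$. If $v\in W$, stop. Otherwise, if some $F$-wave contains $v$, record one such wave and stop.
3. Add the edge of $h$ to $F$, with head $h$. If its tail is at $b$, the search *succeeds*. If its tail is at $a$, stop. Otherwise replace $h$ by the half paired with this tail in $\pi$, and return to step 1.

A run follows a strand of $\pi$, so it is finite. Run $0$ starts from the half paired with the tail of $e$, and we count $e$ as added in run $0$. The starts of later runs are chosen below.

By Lemma 2.3(b), there is never an $F$-hindrance. A new arc has its head at an inner node outside $W$. If it meets a recorded wave, the supply of that wave already contains it, by (W1). So recorded waves remain $F$-waves. Moreover, at the end of each unsuccessful run:

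$(*4)$ A fork containing the tail of an arc of $F$ lies in $W$ or also contains the head of an arc of $F$.

Indeed, the half paired with a new tail is examined next. The only doubtful case is that this half is the tail of an earlier arc. But then the earlier run must have stopped at this fork in step 2, so the fork lies in $W$.

We claim that, as long as the search has not succeeded, the following holds after every run and also in the limit of infinitely many runs.

$(*5)$ The set of wet forks has a supply whose orientation contains $F$.

Here (W1) is required for all arcs, including those of $F$. Let $S_n$ be the wave recorded in run $n$, or the empty set if there is none. Stack these waves. Consider an edge that is not in $F$ and does not meet $W$. If exactly one of its halves is in a wet fork, make that half its tail. Otherwise direct it arbitrarily. Every arc of $F$ has its tail in a wet fork or at $a$, so (W1) holds.

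Call a fork a *relay* if it contains both a tail and a head of arcs of $F$. Make every relay a cell by itself. Relays are neutral, so this changes no excess. Make every other wet fork outside $W$ a cell by itself as well. It contains a head by $(*4)$. Thus (W2) holds.

For (W3), assign ranks to the cells. A relay has rank $n$ if its tail was added in run $n$. Any other cell in $W$ has the index of its node as its rank. The remaining cells have rank $\infty$.

Rank never decreases along an arc. For arcs outside $F$, which avoid relays, this follows from $(*3)$. Consider an arc of $F$ added in run $n$. By $(*4)$, a cell containing its tail has rank at most $n$. Its head lies outside $S_0\cup\dots\cup S_{n-1}$. By $(*4)$ again, its head is not paired with a tail added in an earlier run. So the cell containing its head has rank at least $n$.

An infinite backward path would therefore eventually have constant rank. Cells of rank $\infty$ are single forks, so a path among them follows one strand and is finite. For finite $n$ there are only finitely many relays of rank $n$. An infinite path of rank $n$ would thus eventually be a backward path in the $n$th supply, which is impossible. This proves $(*5)$.

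We now choose the runs so that the following is maintained.

$(*6)$ For every reached node $v$ there is a good pairing $\pi_v$ that differs from $\pi$ in finitely many forks and contains all dry forks. Its strand through $e$ begins with a trail $Q_v$ from $a$ to $v$ that traverses arcs of $F$ backward.

For the nodes reached in run $0$, take $\pi_v=\pi$. Fix an enumeration of the forks of $\pi$. To start a later run, let $p$ be the first dry fork lying at a reached node, and call that node $v$.

By $(*5)$, after merging finitely many cells, the forks of $\pi_v$ other than the dry ones have a supply containing $F$. The interior forks of $Q_v$ are neutral in it. Normalize this supply, and apply Lemma 2.4 to the cell containing the tail of $e$ together with its ancestors. This changes finitely many forks, none of them dry or interior to $Q_v$. Afterwards the strand of $e$, followed from $a$, runs backward through neutral forks until it returns to $a$. So it is an $aa$-trail beginning with $Q_v$.

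By (S), we can switch its fork at the end of $Q_v$ with $p$ to obtain a good pairing $\pi^*$. In $\pi^*$, the trail $Q_v$ is continued by a half $h$ of $p$. Start the run from $h$.

Every fork through which this run passes from one new arc to the next was dry and is different from $p$. It therefore belongs to $\pi^*$, and the run follows the strand of $e$ in $\pi^*$. After the run, $p$ is wet. Hence $\pi^*$ establishes $(*6)$ for all newly reached nodes.

Suppose that the search never succeeds. Then, at its end or in the limit, no reached node has a dry fork. The wet forks are exactly the forks at $W$ and at the reached nodes. By $(*5)$ these nodes form a nonempty wave, contrary to looseness.

So some run succeeds. Let $Q$ be the strand of $e$ in the corresponding pairing $\pi^*$, where $\pi^*=\pi$ for run $0$. Its edges form a subset $F_Q\subseteq F$ directed from $b$ to $a$.

Suppose that deleting $Q$ leaves a hindrance. Restore $Q$, with its forks at that hindrance as single neutral cells. This gives an $F_Q$-hindrance for $\pi^*$, and hence for $\pi$. The finitely many arcs of $F\setminus F_Q$ have their heads at inner nodes. Lemma 2.3(a) now gives an $F$-hindrance, a contradiction. ∎

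**Proof of Theorem 2.1.** Put aside the loops at $a$, and absorb the largest wave $S$. The strands put aside so far are good and avoid $\delta(S\cup\{a\})$. In $H/S$, an edge at $a$ represents a trail with exactly one edge of this cut, and the other edges contain none. It therefore suffices to partition the edges of $H/S$ into good strands none of which is an $aa$-trail.

We maintain a loose graph with a good pairing and no loop at $a$. Enumerate the edges of $H/S$. When an edge comes up that has not yet been put aside, let $g$ be the current edge containing it. Repeat the following until it is put aside.

- If both ends of $g$ are terminals, then $g$ is a good strand and not an $aa$-trail. Put it aside.
- If $g$ joins $a$ to an inner node, apply Lemma 2.6. Put $Q$ aside and absorb the largest wave.
- Otherwise, split off the fork at an inner end of $g$ and absorb the largest wave. The splitting-off creates no loop at $a$, because $g$ has no end at $a$.

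By Lemmas 2.6 and 2.3(c), there is no hindrance just before any of these absorptions. So by Lemma 2.5 they put aside only circuits. Each absorption restores looseness.

The third case occurs only finitely often for a given edge. If the absorbed wave meets the current edge, that edge is put aside or becomes part of an edge at $a$. If it does not, the number of forks on its strand has decreased. Thus every edge is eventually put aside in a good strand that is not an $aa$-trail. This proves Theorem 2.1, and with it Theorem 1.2. ∎

**Proof of Corollary 1.3.** Lock $(\{s,s'\},\{t,t'\})$ and $(\{s,t'\},\{t,s'\})$ by Theorem 1.2. Let $\mathcal Q$ be the set of paths of types $st'$ and $s't$ in this multiflow, and $\mathcal Q'$ the set of paths of types $ss'$ and $tt'$. Exchanging $s'$ and $t'$ if necessary, assume $|\mathcal Q|\le|\mathcal Q'|$ as cardinals.

Let $X$ be the cut certifying the first partial cut. Then $\delta(X)$ consists of one edge from each path of type $st$ or $s't'$ and one edge from each path of $\mathcal Q$. In particular, the paths of $\mathcal Q'$ avoid it.

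Concatenate each path of $\mathcal Q$ with a different path of $\mathcal Q'$ at their common end. Each resulting trail joins $s$ to $t$ or $s'$ to $t'$, and has exactly one edge in $\delta(X)$. Shorten it to a path, which retains that edge. These paths, together with the original paths of types $st$ and $s't'$, are as required. ∎

## 3 Concluding remarks

**Infinitely many terminals.** Joó's theorem [11] allows $T$ to be infinite, but Theorem 1.2 cannot be extended in this way. Take a ray $s,v_1,v_2,\dots$, and attach two leaves $u_j,w_j$ to each $v_j$. Let the terminals be $s$ and all the $u_j,w_j$. This locally finite tree is inner Eulerian.

Put $L_j=\{s\}\cup\{u_i,w_i\mid i<j\}$, and consider the bipartitions of $T$ with a side $L_j\cup\{u_j\}$ or $L_j\cup\{w_j\}$. Each crosses exactly one other, so (L) holds. Each has minimum cut value two, and all its paths pass through $v_j$. To lock both bipartitions of index $j$, a multiflow must contain $u_jv_jw_j$ and a path running along the ray through $v_j$. If this holds for every $j$, the path starting at $s$ never ends.

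**Directed networks.** Condition (S) also accommodates directions. Let $G$ be a countable digraph in which every set of inner nodes is entered and left by equally many edges, counted as cardinals. Let $\mathcal A$ be a family of pairwise laminar bipartitions of the finite set $T$. Then $\mathcal A$ is locked by a set of edge-disjoint *directed* paths.

To see this, shrink $T$ to one node. Every edge then lies on a directed cycle, and deleting a directed cycle preserves the hypothesis. This gives an initial pairing with directed strands. In the induction for $(*2)$, require good strands to be directed as well. The class $\mathcal R$ is empty, and the switch that preserves directions verifies (S). Finally, shorten each strand with distinct terminal ends to a directed path. For finite digraphs and singleton cuts, this is a theorem of Lomonosov; see [8].

**Two remaining restrictions.** Finite degree at improper terminals was used for the initial parity condition and to keep strands finite when segments are joined at those terminals. We do not know whether it can be replaced by forbidding finite odd cuts around all sets of nodes that contain no proper terminal. The restriction is vacuous for bipartitions of $T$.

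We also do not know whether Theorem 1.2 holds for uncountable graphs. The reduction to countable graphs in [10] first fixes the cuts and then divides the graph into countable pieces. The example in Section 1 shows that crossing cuts cannot be fixed independently. An extension of Theorem 2.1 to arbitrary cardinalities would settle the question.
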